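\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{On distributed event-triggered control without clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks when the subsystems of a large-scale system can schedule their own transmissions without measuring time. The triggers may have unlimited memory, but they see only the curve traced by the local output, not its speed. Whenever all outputs start away from zero, they must give stability, no Zeno behavior under bounded additive disturbances, and convergence under vanishing ones. For continuously differentiable, input-to-state stable loops with a Hurwitz linearization, this is possible if the eigenvalues of the diagonal blocks of the steady-state complementary sensitivity have real part greater than $1/2$. For triggers that never transmit the exact value zero, real part at least $1/2$ is necessary, and for linear systems also sufficient. Linear systems with scalar outputs are classified without this restriction on the triggers. Under the restriction, no undisturbed solution decays at an integrable rate. The rate $1/t$ is attained under the strict eigenvalue condition, even by memoryless triggers if the outputs are scalar.
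\end{abstract}

\section{Introduction}

We study interconnected systems in which each subsystem decides by itself when to send its output to the controllers. The basic rule of event-triggered control compares the sampling error with the state \cite{tabuada}, and its distributed versions compare the local error with the local state \cite{wang,dsw}. When a neighbor drives the local state through zero, the threshold vanishes and the events accumulate. This Zeno phenomenon is a recurring difficulty of distributed schemes \cite{nowzari}.

De Persis, Sailer and Wirth \cite{dsw} design memoryless conditions $T_i(x_i,e_i)\ge0$ from a small-gain theorem for input-to-state stable (ISS) systems, and they offer two remedies for Zeno behavior. The first keeps the form of the condition but gives only practical stability. The second, parsimonious triggering, gives asymptotic stability under further assumptions. It needs a third argument in $T_i$, a difference quotient of $x_i$, and therefore a clock.

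Later work shows the same division. Constant thresholds lead to practical stability \cite{donkers,scheres}, as does the recent spiking scheme of \cite{petri}. Asymptotic stability is obtained with waiting times \cite{tallapragada}, with a central node that periodically decides whether to shrink the thresholds \cite{mazo}, or with auxiliary variables that obey differential equations \cite{liu,dolk}. All of these measure time. The closest negative results are due to Borgers and Heemels \cite{borgers}, who show that several standard mechanisms lose their minimum inter-event time under arbitrarily small disturbances. We are not aware of a result that decides whether some other rule could succeed without a clock.

Our aim is to find out when the third argument of parsimonious triggering is needed. We admit every local rule that is insensitive to the speed of the local signal, whatever its memory. As in \cite{borgers}, the rule has to cope with additive disturbances. Initial states at which some output vanishes are excluded. The loop is assumed to be $C^1$ and ISS, with a Hurwitz linearization. The answer depends on the diagonal blocks $S_i$ of its steady-state complementary sensitivity.
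\begin{itemize}
\item If all eigenvalues of all $S_i$ have real part greater than $1/2$, an event counter can replace the clock. For scalar outputs, a memoryless condition of the form used in \cite{dsw} suffices.
\item If one of them has real part less than $1/2$, no rule succeeds, apart from an exceptional case in which a subsystem has to transmit the exact value zero.
\item For linear systems we settle the boundary case, and for linear systems with scalar outputs also the exceptional case.
\item Rules that never transmit zero cannot give an integrable decay rate, so exponential stability is out of their reach. In the first case above, undisturbed solutions can be made to decay like $1/t$.
\end{itemize}

Several ingredients are borrowed. Steering a trigger by a disturbance is the method of \cite{borgers}. Insensitivity to speed is the rate independence of hysteresis theory \cite{brokate}. False rest points are known as sticking in send-on-delta control \cite{vasyutynskyy}, and thresholds that shrink in stages appear in \cite{brockett,mazo}. The two new arguments are a chase after false rest points along a curve of finite length, which defeats every rule, and an interleaving of the scales of different subsystems, which makes the off-diagonal blocks irrelevant.

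Section~\ref{s:prelim} describes the systems and Section~\ref{s:trig} defines clockless triggers. The results for nonlinear systems are in Section~\ref{s:main} and the exact criteria for linear systems are in Section~\ref{s:lin}. Section~\ref{s:ex} relates them to the small-gain condition. The proofs of two technical lemmas are given in the Appendix.

\medskip\noindent{\bf Notation} We write $\cN=\{1,\dots,N\}$ and $\R_+=[0,\infty)$. The Euclidean norm is $\|\cdot\|$, and $|\cdot|$ is used for norms adapted to a matrix. Bounds and limits of measurable signals are meant up to null sets. Congruences $\ell\equiv i$ are modulo $N$.

\section{Preliminaries}\label{s:prelim}

For $i\in\cN$ consider
\begin{equation}\label{sys}
\dot x_i=f_i(x,u_i)+w_i,\qquad u_i=g_i(\hat y),\qquad y_i=C_ix_i ,
\end{equation}
where $x_i\in\R^{n_i}$, $y_i\in\R^{p_i}$, and $C_i$ has a right inverse $C_i^+$. The vector $\hat y_i$ is the value of $y_i$ that was transmitted last. The disturbance $w$ is measurable and bounded, and may act on every state. With $e=\hat y-y$ and $C=\operatorname{diag}(C_i)$ the closed loop is
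\[
\dot x=F(x,e)+w,\qquad F(x,e)=f(x,g(Cx+e)).
\]
The setting of \cite{dsw} has $C_i=I$ and $w=0$. The matrices $C_i$ allow us to leave out directions that no controller uses.

\begin{assumption}\label{a1}
The maps $f,g$ are $C^1$, $F(0,0)=0$, and $\bar A=\partial_xF(0,0)$ is Hurwitz. The closed loop is ISS with respect to $(e,w)$.
\end{assumption}

For an interconnection, ISS may be verified by a small-gain argument, as is done for the input $e$ in \cite[Theorem~6]{dsw}. For linear systems the assumption only says that $\bar A$ is Hurwitz. Put
\[
\bar B=\partial_eF(0,0),\qquad A=\bar A-\bar BC,\qquad S=C\bar A^{-1}\bar B,
\]
and let $S_i\in\R^{p_i\times p_i}$ be the $i$th diagonal block of $S$. The matrix $A$ is the linearization of the open loop. In the linearized closed loop a constant error $e$ produces the steady state $y=-Se$, so $S$ is the complementary sensitivity at frequency zero. If $S_i$ is invertible, we set $G_i=I-S_i^{-1}$. Then
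\begin{equation}\label{id}
y_i+S_ie_i=S_i(\hat y_i-G_iy_i).
\end{equation}
The number $1/2$ enters because $|\lambda-1|\le|\lambda|$ if and only if $\operatorname{Re}\lambda\ge1/2$.

\section{Clockless event-triggered control}\label{s:trig}

A \emph{curve} is a Lipschitz map $c:[0,L]\to\R^p$ with $0<L<\infty$ and $c(0)\ne0$ that is parametrized by arc length. Its restrictions to intervals $[0,s]$ are its \emph{initial arcs}. A locally Lipschitz signal $y$ with $y(0)\ne0$ traces on $[0,t]$ a curve of length $s(t)=\int_0^t\|\dot y\|$, provided $s(t)>0$.

\begin{definition}
A \emph{clockless trigger} is an arbitrary set $\cE$ of curves. A time $t>0$ is an \emph{event} of the signal $y$ if $s(t')<s(t)$ for all $t'<t$ and the curve traced on $[0,t]$ belongs to $\cE$. Time $0$ is always an event. The trigger is \emph{finite} if every curve has only finitely many initial arcs in $\cE$. It is \emph{zero-free} if no curve in $\cE$ ends at the origin.
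\end{definition}

This covers the continuous conditions $T_i(y_i,e_i)\ge0$. If their recursion for the events breaks down along a curve, we put all longer initial arcs into $\cE$. It also covers rules that use event counts, earlier samples, past extrema or the distance traveled. It does not cover timers, time integrals or difference quotients.

A \emph{scheme} consists of one clockless trigger for each output $y_i$. An initial state is \emph{admissible} if $y_i(0)\ne0$ for all $i$. A \emph{solution} satisfies \eqref{sys} almost everywhere and has finitely many events in each compact subinterval of its domain, with $\hat y_i$ equal to the value of $y_i$ at its latest event. Solutions are unique. Indeed, two solutions that agree up to some time solve the same differential equation until one of them has its next event, and this is then an event of both.

\begin{definition}
A scheme is \emph{stabilizing} if, for admissible initial states, the following hold.
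\begin{description}
\item[(Z)] For every bounded $w$ there is a solution on $\R_+$.
\item[(S)] $\sup_t\|(x(t),e(t))\|\to0$ as $\|x(0)\|+\|w\|_\infty\to0$.
\item[(C)] If $w(t)\to0$, then $(x(t),e(t))\to0$.
\end{description}
\end{definition}

Property (Z) is the absence of Zeno behavior. The next lemma expresses it without reference to the dynamics.

\begin{lemma}\label{l:finite}
Let Assumption~\ref{a1} hold. If {\rm(Z)} holds, then all triggers are finite. Conversely, {\rm(Z)} holds if all triggers are finite and keep $\|e\|$ below a fixed constant.
\end{lemma}

\begin{proof}
Let (Z) hold and suppose that a curve $c$ causes infinitely many events of subsystem $i$. Let $s^*$ be their least accumulation point. Put $x_i(t)=C_i^+c(t)$ and keep the other $x_j$ constant with $C_jx_j\ne0$. On $[0,s^*)$ this is the solution for the bounded disturbance $w=\dot x-F(x,e)$. By (Z) and uniqueness, $[0,s^*]$ contains only finitely many events. Now continue $w$ by the same formula up to the end of the curve, with $\hat y$ frozen at $\hat y(s^*)$, and by zero afterwards. The solution given by (Z) has no event in some interval $(s^*,s^*+\epsilon)$, so it follows $c$ there. Hence $s^*$ is not an accumulation point, a contradiction.

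For the converse, solve the equation with $\hat y$ frozen. Since the triggers are finite, there is a first event if there is any. Until then ISS bounds the state, so there is no finite escape, and we can proceed from event to event. If the events accumulated at a finite $t^*$, then $x$ would be bounded and hence Lipschitz on $[0,t^*)$. Some output would trace a curve with infinitely many events.
\end{proof}

\begin{remark}
The restriction to admissible states cannot be dropped in general. Take $\dot x=-\hat x+w$ and $x(0)=0$. By the same proof, (Z) forces a short segment issuing from $0$ to be free of events. A brief push along it leaves $x$ at rest at a nonzero point.
\end{remark}

\section{Main results}\label{s:main}

\subsection{A necessary condition}

Call a pair $(a,b)$ \emph{attainable} for a finite trigger if there is a Lipschitz signal $y$ on $\R_+$ with $y(0)\ne0$, $\dot y\to0$ and $(\hat y,y)\to(a,b)$. A stabilizing scheme must keep the subsystems from attaining a false rest point.

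\begin{lemma}\label{l:rest}
Let Assumption~\ref{a1} hold and let a scheme be stabilizing. Then every pair $(b,b)$ is attainable for every subsystem. If $F(x^*,e^*)=0$, $y^*=Cx^*$, and $(y_j^*+e_j^*,y_j^*)$ is attainable for subsystem $j$ for each $j\in\cN$, then $e^*=0$.
\end{lemma}

\begin{proof}
For $b\ne0$ use a constant signal, and for $b=0$ the output of an undisturbed solution. For the second claim take signals $y_j$ that attain the given pairs and put $x_j=x_j^*+C_j^+(y_j-y_j^*)$. This is the solution for the bounded disturbance $w=\dot x-F(x,e)$, which tends to zero. Since $e\to e^*$, property (C) gives $e^*=0$.
\end{proof}

The next lemma says that a finite trigger cannot avoid a contracting family of pairs.

\begin{lemma}\label{l:chase}
Let $\mathcal D$ be a ball about the origin of a Euclidean space $E\ne\{0\}$. Let $h:\mathcal D\to\R^p$ be Lipschitz and injective with $h(0)=0$, and let $\pi:\mathcal D\to\mathcal D$ satisfy $|\pi(v)|\le\theta|v|$ with $\theta<1$. Let $\cE$ be a finite trigger. Suppose that $\dim E\ge2$, or that $E=\R$ and $v\pi(v)\ge0$ on $\mathcal D$, or that $\cE$ is zero-free. Then $(h(v),h(\pi(v)))$ is attainable for some $v\ne0$.
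\end{lemma}

\begin{proof}
Join each $v\ne0$ to $\pi(v)$ by the straight segment. If $\dim E\ge2$ and the origin is an interior point of this segment, use instead a half turn about the origin whose radius is an affine function of the angle. After a fraction $s$ of the segment or of the turn, the length covered is at most $5s|v|$ and the norm has dropped by at least $s(1-\theta)|v|$. So every point $v'$ of the path is reached after length at most
\begin{equation}\label{tele}
5(|v|-|v'|)/(1-\theta).
\end{equation}

Suppose that none of the pairs is attainable. Start at $h(v_0)$ with $v_0\ne0$, and assume that we have built a path ending with a transmission of $h(v_k)$, $v_k\ne0$. Continue along the image under $h$ of the path from $v_k$ to $\pi(v_k)$. An event must occur strictly before its end. Otherwise we could approach the end exponentially in time, and $(h(v_k),h(\pi(v_k)))$ would be attainable. Let $h(v_{k+1})$ be the point of the first such event. In the first two cases of the lemma no interior point of the path is zero, and in the third case zero is not transmitted. Thus $v_{k+1}\ne0$ and the construction continues. By \eqref{tele} the lengths of the pieces have a finite sum. We obtain a curve with infinitely many events, a contradiction.
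\end{proof}

Fix $i$. For small $\varepsilon\in\R^{p_i}$, let $e^*_i=\varepsilon$ and $e_j^*=0$ for $j\ne i$. The implicit function theorem gives a unique small $x^*$ with $F(x^*,e^*)=0$. We call
\[
(a,b)=(C_ix_i^*+\varepsilon,\;C_ix_i^*)=((I-S_i)\varepsilon,\,-S_i\varepsilon)+o(\|\varepsilon\|)
\]
a \emph{rest pair} of subsystem $i$. Let $E_i$ be the real spectral subspace of $S_i$ for the eigenvalues with real part less than $1/2$. The following is a stable manifold statement for relations, cf.\ \cite{mcgehee}. A proof is included in the Appendix.

\begin{lemma}\label{l:graph}
Let Assumption~\ref{a1} hold and $E_i\ne\{0\}$. For a suitable inner product on $E=E_i$ there are $\mathcal D,h,\pi$ as in Lemma~\ref{l:chase} such that $(h(v),h(\pi(v)))$ is a rest pair for all $v\in\mathcal D$, and $\pi(v)=Mv+o(|v|)$ with $M=-S_i\big((I-S_i)|_E\big)^{-1}$.
\end{lemma}

\begin{theorem}\label{t:nec}
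Let Assumption~\ref{a1} hold and let a scheme be stabilizing. Then for each $i\in\cN$ one of the following holds.
\begin{description}
\item[(i)] All eigenvalues of $S_i$ have real part at least $1/2$.
\item[(ii)] Exactly one eigenvalue, counted with multiplicity, has real part less than $1/2$. It lies in $[0,1/2)$, and the $i$th trigger is not zero-free.
\end{description}
\end{theorem}

\begin{proof}
The triggers are finite by Lemma~\ref{l:finite}. If both statements fail, then $E_i\ne\{0\}$, and either $\dim E_i\ge2$, or the trigger is zero-free, or $E_i$ is a line with eigenvalue $\lambda<0$. In the last case $M=\lambda/(\lambda-1)>0$, so $v\pi(v)\ge0$ after shrinking $\mathcal D$. By Lemmas~\ref{l:chase} and \ref{l:graph}, subsystem $i$ can attain a rest pair with $a\ne0$, hence with $\varepsilon\ne0$. At the corresponding rest point all other subsystems have pairs of the form $(b,b)$. This contradicts Lemma~\ref{l:rest}.
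\end{proof}

\subsection{Zeno-free triggers without clocks}

Theorem~\ref{t:nec} tests one subsystem at a time, whereas a false rest point may involve errors in many subsystems. To rule out such points, we let different subsystems work at well separated scales. The subsystem with the coarsest scale then sees the others as almost exact. It cannot come to rest, and its own events move it to a finer scale.

\begin{theorem}\label{t:suf}
Let Assumption~\ref{a1} hold and let all eigenvalues of all $S_i$ have real part greater than $1/2$. Let $\psi:\R_+\to\R_+$ be nonincreasing with $\psi(t)\to0$, $\psi(t)\ge(1+t)^{-2}$ and $\int_0^\infty\psi=\infty$. Then there is a stabilizing scheme of zero-free triggers for which every solution with exponentially decaying $w$ satisfies $\|x(t)\|=O(\psi(t))$.

Besides its last sample, each subsystem stores only an event counter. A subsystem with $p_i=1$ needs no counter: it can use a condition $T_i(y_i,e_i)\ge0$, where $T_i$ is Lipschitz and $T_i(y_i,0)<0$ for $y_i\ne0$.
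\end{theorem}

\begin{proof}
Choose norms $|\cdot|$ on the spaces $\R^{p_i}$ such that $|G_i|\le\theta<1$, taking the absolute value if $p_i=1$. The design parameters are $q\in(0,1/2]$, $\bar r=q^{\ell_0}$ and positive integers $m_\ell$, chosen in this order. Call a scheme \emph{graded} if each subsystem has a radius $r_i(t)$, constant between its events, with the following properties.
\begin{description}
\item[(G1)] $r_i$ is nonincreasing with values in $\{q^\ell:\ell\ge\ell_0,\ \ell\equiv i\}$, and equals $q^\ell$ on at most $m_\ell+1$ inter-event intervals of subsystem $i$.
\item[(G2)] $|\hat y_i|\ge r_i$ and $|y_i|\le(1+q)|\hat y_i|$.
\item[(G3)] $|e_i|\le3r_i+q\min\{|y_i|,\bar r\}$.
\end{description}
A graded scheme is zero-free and has $|e_i|\le4\bar r$. If its triggers are finite, it satisfies (Z) by Lemma~\ref{l:finite}.

\emph{Step 1: graded schemes satisfy {\rm(S)} and {\rm(C)}.}
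Constants implied by $O(\cdot)$ in this step do not depend on the design parameters. Write $F(x,e)=\bar Ax+\bar Be+R$, and let $\mathcal B$ be a ball about the origin on which $\|R\|\le q\|(x,e)\|$. Put $r=\max_ir_i$. In $\mathcal B$, (G3) gives $\bar Be+R=O(r+q\|x\|)$. For small $q$, a quadratic Lyapunov function for $\bar A$ therefore yields
\begin{equation}\label{loc}
\|x(t)\|\le K\mathrm e^{-\alpha(t-s)}\|x(s)\|+K\Big(r(s)+\sup_{[s,t]}\|w\|\Big)
\end{equation}
as long as $(x,e)$ stays in $\mathcal B$. Here $K\ge1$ and $\alpha>0$ do not depend on $q$. Since $r_i(0)\le|y_i(0)|$, estimates \eqref{loc} and (G3) keep solutions with small data in $\mathcal B$ and prove (S). By ISS we can choose $\ell_0\ge0$ so large that every solution with $w\to0$ eventually stays in $\mathcal B$.

Consider such a solution, and let $\omega_\ell$ be the least time after which $\|w\|\le q^\ell$. We claim that there are times $\tau_\ell\ge\omega_{\ell+1}$, $\ell\ge\ell_0$, after which
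\begin{equation}\label{good}
(x,e)\in\mathcal B,\qquad r\le q^\ell,\qquad \|x\|\le3Kq^\ell,
\end{equation}
and that we may take
\begin{equation}\label{rec}
\tau_{\ell+1}=\max\{\tau_\ell+Hm_\ell,\ \omega_{\ell+2}\},\qquad H=2/q+\alpha^{-1}\ln(3K/q).
\end{equation}
The existence of $\tau_{\ell_0}$ follows from \eqref{loc}. Given $\tau_\ell$, let $i\equiv\ell$. After $\tau_\ell$ every other subsystem has $r_j\le q^{\ell+1}$ by (G1). Hence $e_j$ for $j\ne i$, $R$ and $w$ are all $O(q^{\ell+1})$. By \eqref{id}, the $i$th block of $C\bar A^{-1}\dot x$ equals
\[
S_i(\hat y_i-G_iy_i)+O(q^{\ell+1}).
\]
Suppose that after $\tau_\ell$ subsystem $i$ holds one sample with radius $q^\ell$ during an interval of length $1/q$. The mean of $\dot x$ over this interval is $O(q^{\ell+1})$ by \eqref{good}. So the mean $\bar y_i$ of $y_i$ satisfies $|\hat y_i-G_i\bar y_i|=O(q^{\ell+1})$. On the other hand, (G2) gives
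\[
|\hat y_i-G_i\bar y_i|\ge(1-\theta(1+q))\,q^\ell .
\]
We fix $q$ so small that these two bounds are incompatible. By (G1), $r\le q^{\ell+1}$ then holds from time $\tau_\ell+(m_\ell+1)/q$ on. Applying \eqref{loc} from that time proves the claim for $\ell+1$. Property (C) follows from \eqref{good} and (G3).

\emph{Step 2: the multiplicities.}
Let $\Lambda_j$ be the length of the interval $\{t:\psi(t)>q^{jN}\}$, and set
\[
m_\ell=1+\Big\lfloor\frac{\Lambda_{j+1}-\Lambda_j}{2NH}\Big\rfloor,\qquad jN\le\ell<(j+1)N.
\]
As $\int\psi=\infty$, we have $\sum_jq^{jN}(\Lambda_{j+1}-\Lambda_j)=\infty$, and hence
\begin{equation}\label{div}
\sum_{\ell\equiv i}m_\ell q^\ell=\infty\qquad\text{for each }i\in\cN.
\end{equation}
If $w$ decays exponentially, then $\omega_\ell=O(\ell)$, and \eqref{rec} gives $\tau_{jN}\le\Lambda_j/2+O(j)$. Since $\Lambda_j\ge q^{-jN/2}-1$, we get $\tau_{jN}\le\Lambda_j$ for large $j$. For $t\in[\Lambda_j,\Lambda_{j+1})$ it follows that $\|x(t)\|\le3Kq^{jN}\le3Kq^{-N}\psi(t)$.

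It remains to construct finite triggers satisfying (G1)--(G3). Fix $i$ and drop this index. Let $\rho_0\ge\rho_1\ge\dots$ list the radii allowed by (G1), with $q^\ell$ repeated $m_\ell$ times. By \eqref{div}, $\sum_k\rho_k=\infty$.

\emph{Step 3: a trigger with a counter.}
Start the counter at the least $k$ with $\rho_k\le|y(0)|$. The radius is $\rho_k$. Transmit, and increase $k$ by one, when
\begin{equation}\label{counter}
\min\{|e|-q\rho_k,\ |y|-\rho_k\}\ge0 .
\end{equation}
Consecutive samples differ by at least $q\rho_k$, so the trigger is finite. Between events $|e|<q\rho_k$ or $|y|<\rho_k$, and $|\hat y|\ge\rho_k$. This gives (G2). If $|e|>q\rho_k$, then $|y|<\rho_k$. The same was true at the earlier moment of this inter-event interval at which $|e|=q\rho_k$. Thus $|\hat y|\le2\rho_k$ and $|e|\le3\rho_k$, which gives (G3).

\emph{Step 4: a memoryless trigger for scalar outputs.}
We store the counter in the sample itself. Choose $\epsilon>0$ with $4\epsilon\mathrm e^{4\epsilon}\le q$. Let $\beta:\R\to(0,\infty)$ be the increasing bijection defined by $\beta'=\epsilon\min\{\beta,\bar r\}$, $\beta(0)=\bar r$. The logarithm of $\min\{\beta,\bar r\}$ is $\epsilon$-Lipschitz, so
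\begin{equation}\label{beta}
|\beta(s)-\beta(s')|\le q\min\{\beta(s),\bar r\}\qquad\text{if }|s-s'|\le4 .
\end{equation}
For integers $j$ and $k\ge0$ with $\rho_k\le\beta(j)$, put $c_{j,k}=\beta(j+\frac1{k+2})$. Choose pairwise disjoint open intervals $I_{j,k}\subset(\beta(j),\beta(j+1))$ containing these points, and let
\[
U_{j,k}=\begin{cases}(c_{j-3,k+1},\ c_{j+3,k+1})&\text{if }\rho_k\le\beta(j-3),\\
(-c_{j,k+1},\ c_{j+3,k+1})&\text{otherwise.}\end{cases}
\]
For each $j$ also choose a point $z_j=c_{j,k_j}$ with $\rho_{k_j}\le\beta(j-2)$. Let $\mathcal U\subset\R^2$ be the union of the open boxes $I_{j,k}\times U_{j,k}$ and $(z_{j-1},z_{j+1})^2$ and of their negatives. Define
\[
T(y,e)=-\operatorname{dist}\big((y+e,y),\ \R^2\setminus\mathcal U\big).
\]
This function is Lipschitz, and an event occurs when $(\hat y,y)$ leaves $\mathcal U$.

By symmetry it suffices to consider $\hat y\in[\beta(j),\beta(j+1))$. The section of $\mathcal U$ at $\hat y$ is an open interval containing $\hat y$, so $T(y,0)<0$ for $y\ne0$. If $\hat y\in I_{j,k}$, the section is $U_{j,k}$, and we assign the radius $\rho_k$. Otherwise its endpoints are among $z_{j-2},\dots,z_{j+2}$. In that case we assign the largest $\rho_k\le\hat y$, which is no smaller than the radii of these endpoints.

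Thus every sample after the initial one has the form $\pm c_{j,k}$. The next sample has second index $k+1$ and lies at distance at least $\epsilon\rho_k$. Hence the trigger is finite and (G1) holds. Inequality \eqref{beta} gives (G2). It also gives (G3), except when $U_{j,k}$ has the second form and $y<\hat y$. In that case
\[
|e|\le2\beta(j+1)\le2(1+q)\beta(j-3)<3\rho_k .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{t:suf} is an existence result. It asserts neither a uniform minimum inter-event time nor a constant in $O(\psi)$ that is uniform in the initial state. The memoryless trigger relies on exact samples.
\end{remark}

\subsection{The rate of convergence}

In Theorem~\ref{t:suf} we may take $\psi(t)=1/(1+t)$. The next result shows that the hypothesis $\int\psi=\infty$ cannot be removed.

\begin{theorem}\label{t:rate}
Let Assumption~\ref{a1} hold and let a scheme be stabilizing.
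\begin{description}
\item[(i)] If at least one trigger is zero-free, then every solution on $\R_+$ whose disturbance is integrable and tends to zero satisfies
\begin{equation}\label{slow}
\sum_{k=0}^\infty\ \max_{t\in[k,k+1]}\|x(t)\|=\infty .
\end{equation}
\item[(ii)] If $A$ has an eigenvalue with positive real part, then for every admissible initial state there is a disturbance with $\|w(t)\|\le\mathrm e^{-t}$ for which \eqref{slow} holds.
\end{description}
In particular, these solutions are not $O(t^{-1-\epsilon})$ for any $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $w$ be integrable and tend to zero. By (C) the solution is bounded. Denote the terms of \eqref{slow} by $\mu_k$. The first events of the subsystems in $(k,k+1]$ divide $[k,k+1]$ into at most $N+1$ intervals. On such an interval $\mathcal I$, each $\hat y_j$ is either constant or $O(\mu_k)$. Since $f$ and $g$ are locally Lipschitz, $\dot x=v+O(\mu_k)+w$ on $\mathcal I$ with a constant vector $v$. Integration gives $|\mathcal I|\,\|v\|\le O(\mu_k)+\int_{\mathcal I}\|w\|$, and therefore
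\[
\int_k^{k+1}\|\dot x\|\le O(\mu_k)+2\int_k^{k+1}\|w\| .
\]
If \eqref{slow} fails, all outputs have finite total length, and by Lemma~\ref{l:finite} there are only finitely many events. Then (C) forces $\hat y=0$ after the last one. This proves (i).

For (ii) it suffices to produce infinitely many events. Let $W$ be the set of states from which the open loop $\dot x=f(x,g(0))$ converges to the origin. By the center-stable manifold theorem \cite[Theorem~III.7]{shub}, orbits that stay near the origin lie in a $C^1$ manifold of positive codimension. So $W$ is a null set.

Suppose that $w$ has been fixed on $[0,s]$, and continue it by zero. If no further event occurs, then $\hat y=0$ on $[s,\infty)$ by (C). Choose a small $z$ with $x(s+1)+z\notin W$. On $[s,s+1]$ the function $x(t)+(t-s)z$ solves the open-loop equation with a disturbance of size $O(\|z\|)$, which we may assume to be below $\mathrm e^{-s-1}$. Use this disturbance instead, followed by zero. Now an event must occur, since otherwise (C) fails. In either case we fix $w$ until one time unit after the new event and repeat.
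\end{proof}

\section{The case of linear systems}\label{s:lin}

For linear systems the gap between Theorems~\ref{t:nec} and \ref{t:suf} at real part $1/2$ can be closed. The matrices $G_i$ need no longer be contractions in any norm, and the following lemma takes over their role. For a finite set $\cG$ of matrices put $\Delta(a,b)=\min_{G\in\cG}\|a-Gb\|$. If no element of $\cG$ has the eigenvalue $1$, there is $\Gamma\ge1$ such that
\begin{equation}\label{Gamma}
\|G\|\le\Gamma\quad(G\in\cG),\qquad \|a\|/\Gamma\le\Delta(a,a)\le\Gamma\|a\| .
\end{equation}

\begin{lemma}\label{l:pseudo}
Let $\cG$ consist of one matrix with spectral radius at most $1$ and without the eigenvalue $1$, or of finitely many numbers in $[-1,1)$. For every $r>0$ and all sufficiently small $\delta>0$, the conditions
\[
\|a_0\|\ge r,\qquad\sum_{j=1}^k\|a_j-a_{j-1}\|\le1,\qquad\Delta(a_{j-1},a_j)\le\delta\quad(1\le j\le k)
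\]
imply $\Delta(a_k,a_k)\ge2\delta$, whatever the value of $k\ge0$.
\end{lemma}

\begin{theorem}\label{t:lin}
Let $f,g$ be linear and $\bar A$ Hurwitz. A stabilizing scheme of zero-free triggers exists if and only if all eigenvalues of all $S_i$ have real part at least $1/2$.
\end{theorem}

\begin{proof}
Necessity is contained in Theorem~\ref{t:nec}. For sufficiency let $\Delta_i$ belong to $\cG_i=\{G_i\}$, and let $\Gamma$ satisfy \eqref{Gamma} for all $i$. Fix a small $q<\Gamma^{-2}$. Put $r_1=1$. Given $r_\ell$, choose $\delta_\ell\le r_\ell$ so that Lemma~\ref{l:pseudo} applies to all $\cG_i$, and put $r_{\ell+1}=q\delta_\ell$.

Subsystem $i$ runs through stages $\ell\equiv i$, beginning with the first one for which $r_\ell\le\|y_i(0)\|$. Stage $\ell$ opens with a sample of norm at least $r_\ell$. While the arc length covered in the stage is less than $1$, the subsystem transmits when
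\[
\min\{\|e_i\|,\|y_i\|\}\ge r_\ell\qquad\text{or}\qquad\Delta_i(\hat y_i,y_i)\le\delta_\ell .
\]
Once the length has reached $1$, it waits until $\|y_i\|\ge r_{\ell+N}$. Then it transmits, and this opens stage $\ell+N$.

Apply Lemma~\ref{l:pseudo} to the samples since the most recent one of norm at least $r_\ell$. It shows that every sample $a$ of stage $\ell$ has $\Delta_i(a,a)\ge2\delta_\ell$. So the samples are nonzero, and consecutive ones in the stage differ by at least $\delta_\ell/\Gamma$. Each stage has finitely many events and takes length at least $1$ to complete. Hence the trigger is finite. As in Step~3 above, $\|e_i\|\le3r_\ell$ before the wait, and so $\|e_i\|\le5r_\ell$ throughout the stage. In particular $\|e_i\|\le5\min\{1,\|y_i(0)\|\}$, which gives (Z) and (S).

Let $w\to0$. The solution is bounded. Denote by bars the limits of time averages over $[0,t_n]$, along a sequence $t_n\to\infty$ for which they all exist. Averaging the closed-loop equation gives
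\begin{equation}\label{avg}
\bar y+S\bar e=0 .
\end{equation}
A subsystem with infinitely many events has $e_i\to0$. A subsystem whose last event belongs to stage $\ell$ satisfies
\begin{equation}\label{margin}
\Delta_i(\hat y_i,\bar y_i)\ge\delta_\ell/\Gamma ,
\end{equation}
where $\hat y_i$ is its final sample. Indeed, if it never begins to wait, then $y_i$ has finite length and converges, and $\Delta_i(\hat y_i,y_i)>\delta_\ell$. If it waits forever, then $\|\bar y_i\|\le q\delta_\ell$ while $\|\hat y_i\|\ge2\delta_\ell/\Gamma$.

If some subsystems have a last event, let $i$ be the one whose final stage $\ell$ is least. Then $\|\bar e_j\|\le5r_{\ell+1}=5q\delta_\ell$ for all $j\ne i$. By \eqref{id} and \eqref{avg}, $\Delta_i(\hat y_i,\bar y_i)=O(q\delta_\ell)$ with a constant that depends only on $S$. For small $q$ this contradicts \eqref{margin}. Hence $e\to0$, and (C) follows.
\end{proof}

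For scalar outputs we can also determine what is gained by transmitting exact zeros. A subsystem that holds zero is disconnected from the controllers, so other principal minors come into play. For $J\subset\cN$ let $D(J)$ be the principal minor of $I-S$ with index set $J$, where $D(\emptyset)=1$. If $D(J)\ne0$ and $i\notin J$, put $\nu_i(J)=D(J\cup\{i\})/D(J)$. Thus $\nu_i(\emptyset)=1-S_i$.

\begin{theorem}\label{t:scalar}
Let $f,g$ be linear, $\bar A$ Hurwitz, and $p_i=1$ for all $i$. A stabilizing scheme exists if and only if there is a set $Z\subset\cN$ such that, for every $J\subset Z$,
\[
D(J)\ne0,\qquad \nu_i(J)<1\quad(i\in Z\setminus J),\qquad \nu_i(J)\le\tfrac12\quad(i\notin Z).
\]
\end{theorem}

\begin{proof}
At a rest point with error $e^*$ the held values are $\hat y^*=(I-S)e^*$. If $D(J)\ne0$, then each value of $e_i^*$ determines a unique $e^*$ that is supported on $J\cup\{i\}$ and has $\hat y_j^*=0$ for $j\in J$. By the Schur complement formula,
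\begin{equation}\label{schur}
\hat y_i^*=\nu_i(J)e_i^*,\qquad y_i^*=(\nu_i(J)-1)e_i^* .
\end{equation}

\emph{Necessity.} Let $Z$ be the set of subsystems whose trigger is not zero-free. For $j\in Z$, take a curve that ends with a transmission of zero and prolong it in either direction. The trigger is finite, so an initial part of each prolongation is free of events. Hence $(0,b)$ is attainable for all small $b$.

Let $J\subset Z$. If $D(J)=0$, there is a small $e^*\ne0$ supported on $J$ with $\hat y_j^*=0$ for $j\in J$. This contradicts Lemma~\ref{l:rest}. So $D(J)\ne0$. Suppose that $\nu=\nu_i(J)>1/2$, and put $\pi(v)=(1-1/\nu)v$, which is a contraction. By \eqref{schur} and Lemma~\ref{l:rest}, subsystem $i$ cannot attain $(v,\pi(v))$ for small $v\ne0$. Lemma~\ref{l:chase} now shows that $i\in Z$ and $\nu<1$.

\emph{Sufficiency.} Let $\cG_i$ consist of the numbers $\nu_i(J)/(\nu_i(J)-1)$ with $J\subset Z\setminus\{i\}$. They are less than $1$, and for $i\notin Z$ they lie in $[-1,1)$. Construct $r_\ell$ and $\delta_\ell$ as in the previous proof, applying Lemma~\ref{l:pseudo} only for $i\notin Z$. These subsystems use the triggers of that proof.

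A subsystem $i\in Z$ starts in the same stage as before, but passes from stage $\ell$ to stage $\ell+N$ after each unit of arc length, without waiting. In stage $\ell$ it transmits when
\[
y_i=0\ne\hat y_i\qquad\text{or}\qquad\min\{|e_i|-qr_\ell,\ |y_i|-r_\ell\}\ge0 .
\]
This trigger is finite, because events of the first kind are never consecutive. The second condition only weakens as $\ell$ grows. As in Step~3, an event in stage $\ell$ is therefore followed by $|e_i|\le3r_\ell$ until the next event. So (Z) and (S) hold, and infinitely many events imply $e_i\to0$.

Suppose that $i\in Z$ has a last event, in stage $\ell$. If the final sample is zero, then $y_i$ converges: either it has finite length, or it is confined by radii that tend to zero. Otherwise $|\hat y_i|\ge r_\ell$ and $0<y_i/\hat y_i\le1+q$. Since $\max\cG_i<1$, we then have $\Delta_i(\hat y_i,\bar y_i)\ge\kappa\delta_\ell$ for some $\kappa>0$ that does not depend on the small parameter $q$.

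Let $w\to0$, and let $J\subset Z$ be the set of subsystems whose final sample is zero. If some subsystems have a nonzero final sample, let $i$ be the one whose last event has the least stage $\ell$. Then $|\bar e_j|\le5q\delta_\ell$ outside $J\cup\{i\}$. Eliminating the $\bar e_j$ with $j\in J$ from \eqref{avg} gives
\[
\hat y_i=\nu_i(J)(\hat y_i-\bar y_i)+O(q\delta_\ell),
\]
so $\Delta_i(\hat y_i,\bar y_i)=O(q\delta_\ell)$. For small $q$ this contradicts \eqref{margin} or the bound just obtained. Hence $e$ converges to a vector supported on $J$. By \eqref{avg} and $D(J)\ne0$ this vector is zero, and (C) follows.
\end{proof}

\section{The small-gain condition and an example}\label{s:ex}

For scalar linear subsystems, the small-gain condition of \cite{dsw} amounts to the following: $\bar A_{ii}<0$, and the matrix with zero diagonal and off-diagonal entries $|\bar A_{ij}|/|\bar A_{ii}|$ has spectral radius less than one. In a natural case this condition implies ours.

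\begin{corollary}\label{c:sg}
Let Assumption~\ref{a1} hold with $n_i=1$ and $C_i=1$, and let $g_i$ depend only on $\hat y_i$. Suppose that $A_{ii}\ge0$ for all $i$ and that $\bar A$ satisfies the small-gain condition. Then $S_i>1/2$ for all $i$. In particular, there is a stabilizing scheme of memoryless conditions $T_i(x_i,e_i)\ge0$.
\end{corollary}

\begin{proof}
We use an estimate that goes back to Ostrowski \cite{ostrowski}. A positive diagonal similarity makes $\bar A$ strictly diagonally dominant by rows, and it changes the diagonal of neither $\bar A$ nor $\bar A^{-1}$. Let $z$ be the $i$th column of $-\bar A^{-1}$. For $j\ne i$ the equation $(\bar Az)_j=0$ gives $|z_j|<\max_k|z_k|$, so the maximum is $|z_i|$. The $i$th equation then reads $1=|\bar A_{ii}|z_i(1+\vartheta)$ with $|\vartheta|<1$. The matrix $\bar B$ is diagonal, and $-\bar B_{ii}=A_{ii}-\bar A_{ii}\ge|\bar A_{ii}|$. Hence $S_i=-\bar B_{ii}z_i>1/2$, and Theorem~\ref{t:suf} applies.
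\end{proof}

The two conditions can have exactly the same boundary. Consider
\[
\dot x_1=cx_2-\hat x_1+w_1,\qquad \dot x_2=-cx_1-\hat x_2+w_2 .
\]
The eigenvalues of $\bar A$ are $-1\pm\mathrm ic$. So for every $c$, sufficiently fast periodic sampling satisfies (Z), (S) and (C), and undisturbed solutions decay exponentially. The small-gain condition is $|c|<1$. We find
\[
S=\frac1{1+c^2}\begin{pmatrix}1&c\\-c&1\end{pmatrix},\qquad D(\{1\})=D(\{2\})=D(\{1,2\})=\frac{c^2}{1+c^2}.
\]
For $|c|<1$ memoryless triggers suffice by Corollary~\ref{c:sg}. For $|c|=1$ clockless triggers still exist by Theorem~\ref{t:lin}. For $|c|>1$ the choice $Z=\emptyset$ in Theorem~\ref{t:scalar} fails because $\nu_i(\emptyset)>1/2$, and every other choice fails because $\nu_1(\{2\})=\nu_2(\{1\})=1$. Thus this loop has a stabilizing clockless scheme if and only if $|c|\le1$.

\section{Conclusion}

Under Assumption~\ref{a1} and from admissible initial states, the need for a clock is governed by the steady-state behavior of the loop seen from each subsystem. Above the threshold $1/2$, counting events is enough. Below it, no amount of memory helps zero-free triggers, and even above it their decay rate cannot be integrable. Three cases are left open: nonlinear systems with an eigenvalue of real part exactly $1/2$, case (ii) of Theorem~\ref{t:nec} beyond linear systems with scalar outputs, and memoryless triggers for vector outputs.

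\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{l:graph}}

We use Perron's method of weighted sequences. Split $\R^{p_i}=E\oplus E'$ into spectral subspaces of $S_i$, and write $a=(a^1,a^2)$, $b=(b^1,b^2)$. On rest pairs, the $C^1$ map $\varepsilon\mapsto(a^1,b^2)$ has the invertible derivative $\operatorname{diag}((I-S_i)|_E,-S_i|_{E'})$ at zero. So the small rest pairs are described by
\[
b^1=P(a^1,b^2),\qquad a^2=Q(a^1,b^2),
\]
where $P,Q$ are $C^1$ and vanish at zero. Their derivatives at zero are $(M,0)$ and $(0,G)$, with $G=I-(S_i|_{E'})^{-1}$. The spectral radius of $M$ is less than $1$ and that of $G$ is at most $1$. Choose $\theta\in(0,1)$ and inner product norms with $|M|<\theta$ and $|G|<1/\theta$. With respect to the norm $\max\{|v|,|z|/\theta\}$ on $E\oplus E'$, the maps $P$ and $Q$ have Lipschitz constants $\kappa\theta$ and $\kappa$ on a small ball of radius $\varrho$, for some $\kappa<1$.

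Let $\mathcal D=\{v\in E:|v|\le\varrho\}$. Give sequences $(v_k,z_k)_{k\ge0}$ the norm $\sup_k\theta^{-k}\max\{|v_k|,|z_k|\}$. For $v\in\mathcal D$, the map
\[
\tilde v_0=v,\qquad\tilde v_{k+1}=P(v_k,z_{k+1}),\qquad\tilde z_k=Q(v_k,z_{k+1})
\]
is a $\kappa$-contraction of the closed ball of radius $\varrho$ into itself. Its fixed point has norm $|v|$ and is a $1$-Lipschitz function of $v$. Put $h(v)=(v,z_0)$ and $\pi(v)=v_1$. Then $h$ is Lipschitz and injective, $h(0)=0$, and $|\pi(v)|\le\theta|v|$. Moreover $\pi(v)=P(v,z_1)=Mv+o(|v|)$. The shifted sequence is the fixed point for $v_1$, so $h(\pi(v))=(v_1,z_1)$. The equations for $k=0$ now say that $(h(v),h(\pi(v)))$ is a rest pair.\qed

\subsection{Proof of Lemma~\ref{l:pseudo}}

Suppose that there are counterexamples for a sequence of values $\delta\to0$. Cut each of them at the first index $k$ with $\Delta(a_k,a_k)<2\delta$. For $1\le j<k$, \eqref{Gamma} gives
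\[
\|a_j-a_{j-1}\|\ge\Delta(a_j,a_j)-\delta\ge\tfrac12\Delta(a_j,a_j)\ge\|a_j\|/(2\Gamma).
\]
Also $\|a_k\|\le2\Gamma\delta$ and $\|a_0\|\le1+2\Gamma\delta$. Continue each sequence by zeros. The resulting sequences are bounded in $\ell_1$ and satisfy $\Delta(a_{j-1},a_j)\le2\Gamma\delta$ for all $j$. A subsequence converges termwise to a summable sequence with $a_0\ne0$ and $\Delta(a_{j-1},a_j)=0$ for all $j$.

In the scalar case $|a_j|$ is then nondecreasing, which is impossible. In the matrix case $a_{j-1}=Ga_j$, so all $a_j$ lie in the range of every power of $G$. On this subspace $G$ is invertible and $a_j=G^{-j}a_0$. The inverse has no eigenvalue in the open unit disc, so $a_j$ does not tend to zero. This again contradicts summability.\qed

\end{document}
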